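# Recognizing spurious KKT points from the history of any solver, for Gaussian random problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear-system solver that is used to accelerate a minimization algorithm may converge to a saddle point or a maximizer. We prove that, for almost every problem with respect to a Gaussian measure, the evaluations already made reveal this, whatever the solver is. The residual is assumed to have a nondegenerate distribution at each point, and the solver may choose any linear measurements adaptively. If it locates a root, then its data determine the Jacobian determinant there, and the relative Jacobian error of the least-norm interpolant of the data tends to a nilpotent matrix. For equality-constrained problems with first-order evaluations, this identifies the inertia of the KKT matrix and, at minimizers, the reduced Hessian. No independence of the steps and no rate of convergence are assumed. With more smoothness and nondegeneracy, and on compact sets with uniformly independent constraint gradients, the probability of reaching residual $\delta$ and misjudging the index is $O(\sqrt\delta)$ up to logarithmic factors. As an application, we obtain an accelerated Augmented Lagrangian method without second derivatives or restarts. Almost surely, an acceleration phase that is never abandoned converges three-step superlinearly to a strict local minimizer.

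**Key-words:** Optimality systems, quasi-Newton methods, spurious solutions, inertia, Gaussian measures, Kac–Rice formula.

## 1 Introduction

The regular local minimizers of an equality-constrained problem solve the Lagrange (KKT) system. So do its saddle points and maximizers, and a method for nonlinear equations has no reason to prefer one kind of solution to another. Ferreira-Mendonça, Lopes and Martínez [9] proposed to use such a method as a shortcut inside an Augmented Lagrangian algorithm [1]; see also [4]. Their shortcut is a symmetric rank-one iteration, periodically restarted with a Newton step, and it continues as long as the residual decreases quickly. Two questions remain. Can one tell, without second derivatives, that the shortcut is heading to a spurious solution? And do the evaluations already made contain the information that the restarts provide?

The classical theory suggests negative answers. Superlinear convergence requires a good Jacobian approximation only along the steps [7]. The BFGS and DFP matrices converge locally, but not necessarily to the Hessian [10]. Theorems that give convergence to the true derivative assume uniformly linearly independent steps [6, 17, 21], a property that Broyden's method consistently violates in experiments [16]. Saddle points are usually excluded either by spending additional evaluations on a search for negative curvature [22], or by showing that a particular descent method avoids them from almost every initial point [15, 18]. For a general solver a random initial point does not help (Example 4.1).

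In this paper we show that both answers are affirmative for every solver and almost every problem. Here "almost every" refers to a Gaussian measure under which the residual at each point is nondegenerate. This includes arbitrarily small random perturbations of any fixed $C^\infty$ problem. The main theorem says that a solver cannot locate a root by linear measurements without determining the Jacobian determinant at that root. It follows that the least-norm interpolant of first-order data has, in the limit, the correct inertia at every KKT point that the solver approaches, and the correct reduced Hessian at minimizers. Under stronger regularity assumptions we also prove a finite-precision version, whose constants depend neither on the solver nor on the number of evaluations.

The proof compares two known facts. The first is that a Gaussian law stays Gaussian after adaptively chosen linear measurements. This is standard in information-based complexity and sequential design [3, 20], and it is the basis of the Bayesian embedding used in adaptive control [13, 19]. The second is the Kac–Rice formula [2]: seen from one of its zeros, a Gaussian map has a Gaussian law multiplied by the absolute Jacobian determinant. The two descriptions are compatible only if the determinant is constant.

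The interpretation of quasi-Newton matrices as Gaussian conditional means is taken from Hennig and Kiefel [12]. The closest precedent that we know for the conclusion is due to Lai and Robbins [14], who proved consistency of slope estimates in certain scalar stochastic approximation schemes. We know of no earlier result of this kind for arbitrary solvers.

Section 2 describes the model and proves the identification theorems. Section 3 applies them to the accelerated Augmented Lagrangian method. Section 4 gives examples that delimit the results, and Section 5 contains final comments.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- The inertia of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues.
- A Gaussian vector is *nondegenerate* if its covariance matrix is nonsingular. Gaussian measures are otherwise allowed to be degenerate.
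- $\Phi$ is the standard normal distribution function.

## 2 Least-change models built from the history of a solver

Let $X$ be a separable Banach space, whose elements we call problems, and let $\Omega\subset\mathbb R^N$ be open. To each $\psi\in X$ corresponds a $C^1$ map $F_\psi:\Omega\to\mathbb R^N$ with Jacobian $J_\psi$. We assume that $\psi\mapsto F_\psi$ is linear, and continuous for the locally uniform convergence of values and first derivatives.

The problem to be solved is a Gaussian random element $\varphi$ of $X$, with mean $\varphi_0$ and Cameron–Martin space $\mathcal H\subset X$ (see [5]). We write $F=F_\varphi$ and $J=J_\varphi$.

**Assumption A.** For every $x\in\Omega$, the Gaussian vector $F(x)$ is nondegenerate.

Our main instance is the *optimization setting*. Let $D\subset\mathbb R^n$ be an open ball and $0\le m<n$. Each $\psi$ determines, linearly and continuously, a pair $(f_\psi,h_\psi)\in C^2(\bar D,\mathbb R\times\mathbb R^m)$. The problem associated with $\varphi$ is

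$$\text{Minimize } f(z)\ \text{ subject to } h(z)=0. \tag{1}$$

Here $N=n+m$, $\Omega=D\times\mathbb R^m$, $x=(z,\lambda)$, and

$$F(x)=\begin{pmatrix}\nabla f(z)+A(z)^T\lambda\\ h(z)\end{pmatrix},\qquad J(x)=\begin{pmatrix}W(x)&A(z)^T\\ A(z)&0\end{pmatrix},$$

where $A$ is the Jacobian of $h$ and $W=\nabla^2f+\sum_i\lambda_i\nabla^2h_i$. Assumption A holds if $f$ and $h$ are independent and $\nabla f(z)$ and $h(z)$ are nondegenerate for every $z$.

When $A$ has rank $m$, let the columns of $Z$ be an orthonormal basis of its null space. The reduced Hessian is $R=Z^TWZ$, and [11]

$$\operatorname{inertia}(J)=\operatorname{inertia}(R)+(m,m,0). \tag{2}$$

For a concrete model, suppose that $\bar D\subset(0,2\pi)^n$ and let $f,h_1,\dots,h_m$ be independent copies of

$$\sum_{j\in\mathbb Z^n}(1+\|j\|)^{-r}\big(g_j\cos j^Tz+g_j'\sin j^Tz\big),\qquad r>n+3, \tag{3}$$

with independent standard normal coefficients. The series converges almost surely in $C^3$, and $\mathcal H$ contains all $C^\infty$ functions on $\bar D$. In particular, data along a convergent sequence do not determine the problem in any neighborhood of the limit.

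A *solver* is a rule that, for $k=1,2,\dots$, chooses a continuous linear functional $\ell_k$ on $X$ as a function of $y_1,\dots,y_{k-1}$ and receives $y_k=\ell_k(\varphi)$. We require only that $(y_1,\dots,y_{k-1},\psi)\mapsto\ell_k(\psi)$ be Borel. A solver that has stopped takes $\ell_k=0$. The *history* is $Y=Y(\varphi)=(y_1,y_2,\dots)$.

Function values, gradients and Hessian-vector products are measurements of this type. Gaussian evaluation errors can be included as extra coordinates of $X$. Randomized solvers are covered by conditioning on their random seed.

The following procedure observes a solver and makes no evaluations of its own.

**Algorithm 2.1.** After the solver has received $y_k$:

**Step 1.** Find $\varphi_k\in\varphi_0+\mathcal H$ that minimizes $\|\varphi_k-\varphi_0\|_{\mathcal H}$ subject to $\ell_j(\varphi_k)=y_j$ for $j\le k$.

**Step 2.** Define $B_k(x)=J_{\varphi_k}(x)$.

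The perturbations that the solver has not seen form the spaces

$$\mathcal H_k=\{\psi\in\mathcal H:\ \ell_j(\psi)=0\text{ for all }j\le k\},\qquad \mathcal H_\infty=\bigcap_k\mathcal H_k .$$

### 2.1 Convergence results

The first two lemmas are versions of known results (see [3, 20] and [2], respectively). We prove them in the form that we need. The first one does not use Assumption A.

**Lemma 2.1.** *Almost surely, Algorithm 2.1 is well defined and $\varphi_k$ converges in $X$ to some $\varphi_\infty$. For $k\le\infty$, the conditional law of $\varphi$ given the first $k$ data is Gaussian, with mean $\varphi_k$ and Cameron–Martin space $\mathcal H_k$.*

*Proof.* For $\ell\in X^*$, let $r_\ell\in\mathcal H$ represent $\ell$ on $\mathcal H$. Let $P_k$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_k$. The assertion about the law is that

$$\mathbb E\big[e^{i\ell(\varphi)}\mid y_j,\ j\le k\big]=\exp\big(i\ell(\varphi_k)-\tfrac12\|P_kr_\ell\|_{\mathcal H}^2\big). \tag{4}$$

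Given $y_1,\dots,y_k$, the functional $\ell_{k+1}$ is fixed. So, for finite $k$, the existence of $\varphi_k$ and (4) follow by induction from ordinary Gaussian regression.

In particular $\varphi_k=\mathbb E[\varphi\mid y_1,\dots,y_k]$. By the martingale convergence theorem for Bochner integrable variables, $\varphi_k\to\varphi_\infty=\mathbb E[\varphi\mid Y]$ almost surely in $X$. Also $P_k\to P_\infty$ strongly. Passing to the limit gives (4) for $k=\infty$ and all $\ell$ in a countable, weak-$*$ sequentially dense subset of $X^*$.

Compute the left side with a regular conditional law. Both sides are then weak-$*$ sequentially continuous in $\ell$, the right one because the embedding $\mathcal H\subset X$ is compact. Hence, almost surely, (4) holds for all $\ell$. □

Write $B_\infty=J_{\varphi_\infty}$. By Lemma 2.1, $B_k\to B_\infty$ locally uniformly. Moreover, given $Y$, each matrix $J(x)$ is Gaussian, and its support is the affine space

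$$B_\infty(x)+\{J_\psi(x):\psi\in\mathcal H_\infty\}. \tag{5}$$

**Lemma 2.2.** *Under Assumption A, almost surely $J$ is nonsingular at every zero of $F$. Every point of $\Omega$ has a neighborhood $U$ with the following property. There is a finite measure $Q(dx,d\psi)=p(x)\,\mu_x(d\psi)\,dx$ on $U\times X$, where each $\mu_x$ is Gaussian, such that for all Borel $w\ge0$,*

$$\mathbb E\sum_{x\in U,\ F(x)=0}w(x,\varphi)=\int w(x,\psi)\,|\det J_\psi(x)|\;Q(dx,d\psi). \tag{6}$$

*Proof.* Fix $x_0$ and let $\Sigma$ be the covariance of $F(x_0)$. Define

$$g=\Sigma^{-1/2}\big(F(x_0)-\mathbb EF(x_0)\big),\qquad \psi_i=\mathbb E[g_i\varphi],\qquad \varphi'=\varphi-\sum_{i=1}^Ng_i\psi_i .$$

Then $g$ has the standard normal density $\rho$ and is independent of the Gaussian element $\varphi'$. Let $G(x)$ be the matrix with columns $F_{\psi_i}(x)$. Since $G(x_0)=\Sigma^{1/2}$, there is a bounded neighborhood $U$ of $x_0$ on which $|\det G|$ is bounded away from zero. On $U$,

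$$F(x)=G(x)\big(g-T(x)\big),\qquad\text{where } T(x)=-G(x)^{-1}F_{\varphi'}(x).$$

Thus the zeros of $F$ are the solutions of $T(x)=g$, and at such points $J=-GT'$. The critical values of the $C^1$ map $T$ form a null set. By independence, almost surely there are no singular zeros in $U$. A countable cover of $\Omega$ gives the first assertion.

Put $\varphi^x=\varphi'+\sum_iT_i(x)\psi_i$. Then $J_{\varphi^x}(x)=-G(x)T'(x)$, and $\varphi^x=\varphi$ whenever $T(x)=g$. Integrating first in $g$ and using the area formula [8], we find that the left side of (6) equals

$$\int_U\mathbb E\Big[w(x,\varphi^x)\,|\det J_{\varphi^x}(x)|\,\frac{\rho(T(x))}{|\det G(x)|}\Big]dx .$$

For fixed $x$, the pair $(\varphi^x,T(x))$ is jointly Gaussian. Weighting its law by $\rho(T(x))$ and normalizing gives another Gaussian law. Take $\mu_x$ to be its first marginal, and $p(x)=\mathbb E\rho(T(x))/|\det G(x)|$. □

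The following theorem is our main result. The point $\hat x$ may be, for example, the limit of the iterates when this limit exists.

**Theorem 2.1.** *Suppose that Assumption A holds. Consider any solver, and let $\hat x=\hat x(Y)\in\Omega$ be any Borel function of its history. Almost surely, if $F(\hat x)=0$, then*

$$\det\big(J(\hat x)+J_\psi(\hat x)\big)=\det J(\hat x)\ne0\qquad\text{for all }\psi\in\mathcal H_\infty, \tag{7}$$

*and $J(\hat x)^{-1}B_\infty(\hat x)-I$ is nilpotent. If all the Jacobians $J_\psi$ are symmetric, then $B_\infty(\hat x)$ and $J(\hat x)$ also have the same inertia, and they are equal when $J(\hat x)$ is definite.*

*Proof.* Countably many sets $U$ as in Lemma 2.2 cover $\Omega$, so we fix one of them. Given $Y=y$, the point $\hat x(y)$ is fixed and $F(\hat x)$ is Gaussian. Therefore the conditional probability that $F(\hat x)=0$ is either $0$ or $1$. Let $\mathcal Y$ be the set of histories for which it is $1$ and $\hat x(y)\in U$. It suffices to treat almost every $y\in\mathcal Y$.

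Let $\Lambda$ be the law of $(Y,J(\hat x))$, restricted to $Y\in\mathcal Y$. We compute it in two ways.

First, let $\pi$ be the law of $Y$ restricted to $\mathcal Y$, and let $\nu_y$ be the conditional law of $J(\hat x)$ given $Y=y$. By Lemma 2.1, $\nu_y$ is Gaussian, and

$$\Lambda(dy,dM)=\pi(dy)\,\nu_y(dM). \tag{8}$$

Second, let $(x,\psi)$ be distributed according to $Q$, and run the same solver on $\psi$. Let $\nu'_{x,y}$ be a regular conditional law of $J_\psi(x)$ given $x$ and $Y(\psi)=y$. Given $x$, the law of $\psi$ is the Gaussian measure $\mu_x$. Lemma 2.1, applied to $\mu_x$, shows that $\nu'_{x,Y(\psi)}$ is Gaussian $Q$-almost everywhere. Define

$$\mathcal S=\{(x,\psi):\ Y(\psi)\in\mathcal Y,\ \hat x(Y(\psi))=x\}.$$

Membership in $\mathcal S$ depends only on $(x,Y(\psi))$. Let $\kappa$ be the image of $Q|_{\mathcal S}$ under $(x,\psi)\mapsto Y(\psi)$, and put $\nu_y'=\nu'_{\hat x(y),y}$. Then $\nu'_y$ is Gaussian for $\kappa$-almost every $y$.

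For a Borel function $b\ge0$, apply (6) to

$$w(x,\psi)=\mathbf 1_{\mathcal S}(x,\psi)\,b\big(Y(\psi),J_\psi(x)\big).$$

Almost surely, the sum in (6) equals $b(Y,J(\hat x))$ when $Y\in\mathcal Y$, and vanishes otherwise. Hence

$$\Lambda(dy,dM)=\kappa(dy)\,|\det M|\,\nu_y'(dM). \tag{9}$$

Let $c(y)=\int|\det M|\,\nu'_y(dM)$. The marginals of (8) and (9) give $\pi=c\,\kappa$. By uniqueness of disintegration, for $\pi$-almost every $y$ we have $0<c(y)<\infty$, both $\nu_y$ and $\nu'_y$ are Gaussian, and

$$c(y)\,\nu_y(dM)=|\det M|\,\nu_y'(dM). \tag{10}$$

Fix such a $y$, and let $\mathcal A$ be the affine space that supports $\nu'_y$. Since $c(y)>0$, the polynomial $\det$ is not identically zero on $\mathcal A$, so its zero set is $\nu'_y$-null. By (10), the two Gaussian measures are equivalent. Thus both have support $\mathcal A$, and comparison of their densities gives

$$(\det M)^2=e^{q(M)}\qquad\text{on }\mathcal A,$$

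for a polynomial $q$ of degree at most two. Restrict this identity to a line in $\mathcal A$ and extend it to complex values of the parameter. The left side is a polynomial without complex zeros, so it is constant. Therefore $\det$ is a nonzero constant on $\mathcal A$.

The space $\mathcal A$ is (5) at $\hat x$. It contains $B_\infty(\hat x)$ and, almost surely, $J(\hat x)$. This proves (7). With $E=B_\infty(\hat x)-J(\hat x)$, it also gives

$$\det\big(J(\hat x)+tE\big)=\det J(\hat x)\qquad\text{for all }t\in\mathbb R. \tag{11}$$

So $J(\hat x)^{-1}E$ is nilpotent. In the symmetric case no eigenvalue of $J(\hat x)+tE$ crosses zero, and the inertia does not depend on $t$. If $J(\hat x)$ is definite, then $J(\hat x)+tE$ is definite for every real $t$, which forces $E=0$. □

The next theorem treats all the limit points of a solver at once. For unstructured systems the whole Jacobian is recovered.

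**Theorem 2.2.** *Suppose that Assumption A holds, and that points $x_1,x_2,\dots$ and the values $F(x_j)$ are Borel functions of the history. Almost surely, the conclusions of Theorem 2.1 hold at every zero $x_*\in\Omega$ in the closure of $\{x_j\}$.*

*Suppose in addition that $\varphi=F$, that the components of $F$ are independent with a common covariance function, and that the data consist exactly of the vectors $F(x_j)$. Then $B_k(x_*)\to J(x_*)$.*

*Proof.* The zeros in question are the zeros of

$$x\mapsto\inf_j\big(\|x-x_j\|+\|F(x_j)\|\big),$$

a function that is continuous in $x$ and Borel in $Y$. For each closed ball $V\subset\Omega$ with rational center and radius, let $\hat x_V$ be its lexicographically least zero in $V$, or the center of $V$ if there is none. This is a Borel function of $Y$. By Lemma 2.2 the zeros of $F$ are isolated, so every $x_*$ is one of the countably many points $\hat x_V$. Apply Theorem 2.1 to each of them.

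Under the additional hypotheses, $\mathcal H_\infty$ is invariant under left multiplication by constant matrices. If $E=J_\psi(x_*)$ with $\psi\in\mathcal H_\infty$, we may therefore apply (7) to $J(x_*)E^T\psi$. This gives $\det(I+E^TE)=1$, so $E=0$. Hence (5) is the single matrix $J(x_*)$. □

In the optimization setting, a *first-order evaluation* at $z$ consists of $\nabla f(z)$, $h(z)$ and $A(z)$.

**Theorem 2.3.** *In the optimization setting, suppose that Assumption A holds and that the data include first-order evaluations at $z_1,z_2,\dots$. Almost surely, the following holds at every KKT pair $x_*=(z_*,\lambda_*)\in\Omega$ with $z_*$ in the closure of $\{z_j\}$.*

*(a) As $k\to\infty$ and $x\to x_*$, the matrices $B_k(x)$ converge to a nonsingular matrix $B_*$ with the determinant and the inertia of $J(x_*)$.*

*(b) The point $z_*$ is a local minimizer of (1) if and only if $B_*$ has inertia $(n,m,0)$.*

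*(c) In that case $B_*$ and $J(x_*)$ have the same positive definite reduced Hessian, and $\big(I-B_*^{-1}J(x_*)\big)^3=0$.*

*Proof.* The history determines $F(z_j,\lambda)$ for all $j$ and all $\lambda\in\mathbb Q^m$. So Theorem 2.2 gives (a), with $B_*=B_\infty(x_*)$.

Since $J(x_*)$ is nonsingular, $A(z_*)$ has rank $m$ and $R$ is nonsingular. By the second-order optimality conditions, $z_*$ is a local minimizer exactly when $R$ is positive definite. Now (b) follows from (2).

The model $\varphi_\infty$ interpolates all the data. By continuity, its constraint Jacobian at $z_*$ is $A(z_*)$. Thus $B_*-J(x_*)=\operatorname{diag}(E,0)$ for a symmetric matrix $E$. By (11) and (2), $R+tZ^TEZ$ is nonsingular for all real $t$. When $R$ is positive definite, this forces $Z^TEZ=0$.

The leading $n\times n$ block of $B_*^{-1}$ is then $P=ZR^{-1}Z^T$, and $PEP=0$. For some matrix $S$,

$$I-B_*^{-1}J(x_*)=B_*^{-1}\operatorname{diag}(E,0)=\begin{pmatrix}PE&0\\ SE&0\end{pmatrix}.$$

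Since $(PE)^2=0$, the cube of this matrix vanishes. □

We note two consequences for $m=0$. First, under Assumption A, every method that evaluates gradients at points $z_j$ converging to a minimizer $z_*$ can almost surely be accelerated from its own history. If $B^{(j)}$ is the model Hessian at $z_j$ just after that evaluation, then

$$\|z_j-(B^{(j)})^{-1}\nabla f(z_j)-z_*\|=o(\|z_j-z_*\|).$$

Second, in the model (3), a method that evaluates only $f$ and $\nabla f$ almost never converges to a minimizer along a $C^\infty$ hypersurface. If its evaluation points near $z_*$ lay on $\{u=0\}$, with $\nabla u(z_*)\ne0$, then $u^2$ times a cutoff function would belong to $\mathcal H_\infty$ and would violate (7).

### 2.2 Finite-precision results

A solver stops when the residual is small, not when it is zero. We now quantify Theorem 2.3, in the optimization setting and under the following hypothesis. It holds for the model (3).

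**Assumption B.** The map $\psi\mapsto(f_\psi,h_\psi)$ is continuous into $C^3(\bar D)$, and $f$ and $h$ are independent. For every $z\in D$, the vector $h(z)$ is nondegenerate, and so is $(\nabla f(z),\nabla^2f(z))$, with the Hessian regarded as an element of the space of symmetric matrices.

Fix a compact set $K\subset\Omega$ and $\gamma>0$. Suppose that the solver returns $\hat x=(\hat z,\hat\lambda)\in K$ and that its data include a first-order evaluation at $\hat z$. Let $S_\delta$ be the event that $\|F(\hat x)\|\le\delta$ and that all singular values of $A(\hat z)$ are at least $\gamma$. This event is determined by the history.

On $S_\delta$, let $\iota$ be the number of negative eigenvalues of $R(\hat x)$. Let $\hat\iota$ be its most probable value given $Y$, with ties broken by taking the least one. Finally, let $\bar W$ be the leading $n\times n$ block of $B_\infty(\hat x)$.

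**Theorem 2.4.** *Under Assumption B there are $C,\delta_0>0$, depending only on the Gaussian model, $K$ and $\gamma$, such that the following holds for every such solver and every $\delta\in(0,\delta_0)$.*

*(a) $\ \mathbb P(S_\delta\text{ and }\hat\iota\ne\iota)\le C\sqrt\delta\,\log^{2N+2}(1/\delta)$.*

*(b) Outside an event of probability at most $C\delta^{1/5}$, if $S_\delta$ occurs and $\iota=0$, then*

$$\mathbb E\Big[\big(v^T(W(\hat x)-\bar W)v\big)^2\,\Big|\,Y\Big]\le\frac{3\,(v^T\bar Wv)^2}{\log(1/\delta)}\qquad\text{for all }v\in\ker A(\hat z).$$

*Proof.* Below, $c$ and $C$ denote positive constants with the stated dependence, and $L=\log(1/\delta)$. Where $A(z)$ has full rank, let $\sigma(x)$ be the smallest absolute value of an eigenvalue of $R(x)$. We first prove that

$$\mathbb P\big(S_\delta\text{ and }\sigma(\hat x)\le\sqrt\delta\big)\le CL^{2N+2}\delta. \tag{12}$$

By Fernique's theorem [5], the $C^3$ norm of $(f,h)$ exceeds $L$ with probability at most $Ce^{-cL^2}\le C\delta$. Suppose that it does not, and that the event in (12) occurs.

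Let $\Pi(z)$ be the orthogonal projection onto $\ker A(z)$. At $\hat x$ there is a unit vector $v\in\ker A$ with $\|\Pi Wv\|\le\sqrt\delta$. The matrix $J(\hat x)$ maps $(v,-(AA^T)^{-1}AWv)$ to $(\Pi Wv,0)$. So there is a unit vector $d$ with $\|J(\hat x)d\|\le\sqrt\delta$. Consider the cylinder

$$\{\hat x+td+e:\ |t|\le\sqrt\delta,\ e\perp d,\ \|e\|\le\delta\}.$$

Its volume is $c\,\delta^{N-1/2}$, and for small $\delta$ it lies in a fixed compact neighborhood $K'\subset\Omega$ of $K$. On it, Taylor's formula gives $\|F\|\le CL\delta$. Also, the singular values of $A$ remain at least $\gamma/2$, we have $\|W\|\le CL$, and both $\Pi$ and $W$ vary by at most $CL\sqrt\delta$. Testing with the vector $\Pi(z)v$ gives $\sigma\le CL^2\sqrt\delta$. So the cylinder is contained in the random set

$$\mathcal B=\{x\in K':\ \|F(x)\|\le CL^2\delta,\ \operatorname{rank}A(z)=m,\ \sigma(x)\le CL^2\sqrt\delta\}.$$

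Now fix $x\in K'$. The covariances in Assumption B are uniformly nonsingular on $K'$. Hence $\mathbb P(\|h(z)\|\le\eta)\le C\eta^m$. Moreover, $(\nabla f(z),\nabla^2f(z))$ has the law of $(cg,\,cg_0I)$ plus an independent Gaussian vector, where $(g,g_0)$ is standard normal in $\mathbb R^{n+1}$. The term $cg_0I$ shifts all eigenvalues of $R(x)$ by $cg_0$. Conditioning on $h$ and on the independent part, we obtain

$$\mathbb P\big(\|F(x)\|\le\eta,\ \operatorname{rank}A(z)=m,\ \sigma(x)\le\varepsilon\big)\le C\eta^N\varepsilon .$$

Therefore $\mathbb E\operatorname{vol}\mathcal B\le CL^{2N+2}\delta^{N+1/2}$, and Markov's inequality proves (12).

Next we show that an uncertain index makes a nearly singular reduced Hessian likely. Fix a history in $S_\delta$, write $\nu$ for conditional probability, and put $e(Y)=\nu(\iota\ne\hat\iota)$. The history determines $A(\hat z)$, so $Z$ is fixed. By Lemma 2.1, $R(\hat x)$ is an affine function of a finite-dimensional standard normal vector. Its Lipschitz constant is at most

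$$s=1+\sup\{\|J_\psi(x)\|:\ x\in K,\ \|\psi\|_{\mathcal H}\le1\}.$$

The same bound holds for its ordered eigenvalues $\theta_1\le\dots\le\theta_{n-m}$.

The Gaussian isoperimetric inequality [5] states that the $t$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+t)$. For $a\le0$ and $0<t\le1$,

$$\Phi(a+t)-\Phi(a)\ge te^{-1/2}\Phi'(a)\ge\tfrac t3\,\Phi(a),$$

because $\Phi(a)\le\sqrt{\pi/2}\,\Phi'(a)$.

Let $j$ be a median of $\iota$. The events $\{\iota>j\}$ and $\{\iota<j\}$ have probability at most $1/2$. When they are not empty, they equal $\{\theta_{j+1}<0\}$ and $\{\theta_j\ge0\}$, respectively. A point outside one of these events, but within distance $t$ of it, satisfies $\sigma(\hat x)\le st$. Taking $t=\sqrt\delta/s$, we get

$$e(Y)\le\nu(\iota\ne j)\le\frac{6s}{\sqrt\delta}\;\nu\big(\sigma(\hat x)\le\sqrt\delta\big).$$

Integrating over $S_\delta$ and using (12) proves (a).

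By (a) and Markov's inequality, outside an event of probability $C\delta^{1/5}$ the occurrence of $S_\delta$ implies $\hat\iota=\iota$ and $e(Y)\le\delta^{1/4}$. Suppose that, in addition, $\iota=0$. For every $v\in\ker A(\hat z)$, the conditionally Gaussian variable $v^TW(\hat x)v$ is then negative with probability at most $\delta^{1/4}$. So its mean $v^T\bar Wv$ is at least $q$ times its standard deviation, where $\Phi(-q)=\delta^{1/4}$. Since $q^2\sim L/2$, we have $q^2\ge L/3$ for small $\delta$. This proves (b). □

The order $1/\log(1/\delta)$ in (b) cannot be improved in this class of solvers; see Example 4.4.

## 3 Accelerated Augmented Lagrangian method with an inertia test

We return to the scheme of [9] and replace its Newton restarts by Algorithm 2.1. The outer method may be the Augmented Lagrangian algorithm. It may also be any other Borel procedure that makes finitely many measurements per iteration and returns a primal-dual point.

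Fix a compact set $K\subset\Omega$, such as a safeguarding box. The symbol $B$ denotes $B_k$, built from all the data collected so far in every step.

**Algorithm 3.1.**

**Step 1.** Perform one iteration of the outer method, and call the resulting point $u_0$.

**Step 2.** For $j=0,1,2$:

**Step 2.1.** If $u_j\notin K$, go to Step 1. Otherwise, make a first-order evaluation at $u_j$.

**Step 2.2.** If the inertia of $B(u_j)$ is not $(n,m,0)$, go to Step 1. Otherwise, set $u_{j+1}=u_j-B(u_j)^{-1}F(u_j)$.

**Step 3.** If $u_3\in K$ and $\|F(u_3)\|\le0.1\|F(u_0)\|$, set $u_0\leftarrow u_3$ and go to Step 2. Otherwise, go to Step 1.

The next theorem says that the acceleration does not converge to a spurious solution, and that it takes over when the outer method approaches a minimizer inside $K$.

**Theorem 3.1.** *In the optimization setting, under Assumption A, one of the following alternatives holds almost surely.*

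*(i) Step 1 is executed finitely many times. The subsequent iterates $v_0,v_1,\dots$ converge to a KKT pair $x_*$ with independent constraint gradients and positive definite reduced Hessian. Moreover, $\|v_{i+3}-x_*\|\le\varepsilon_i\|v_i-x_*\|$ with $\varepsilon_i\to0$.*

*(ii) Step 1 is executed infinitely many times. The points that it returns have no limit point in the interior of $K$ that is the KKT pair of a local minimizer.*

*Proof.* The whole algorithm is a solver, so Theorem 2.3 applies to it. Let $x_*$ be a pair covered by that theorem, with $z_*$ a local minimizer, and put $M=I-B_*^{-1}J(x_*)$. As $k\to\infty$ and $u\to x_*$,

$$u-B_k(u)^{-1}F(u)-x_*=(M+o(1))(u-x_*). \tag{13}$$

Since $M^3=0$, three consecutive steps that start late enough and close enough to $x_*$ stay close to $x_*$ and multiply the error by an arbitrarily small factor. The same holds for the residual, because $J(x_*)$ is nonsingular.

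Suppose that Step 1 is executed finitely many times. The successive points $u_0$ then lie in $K$, and their residuals tend to zero. Let $x_*$ be one of their limit points. It is a KKT pair covered by Theorem 2.3. All the later inertia tests succeed and $B_*$ is nonsingular, so $B_*$ has inertia $(n,m,0)$. Hence $z_*$ is a local minimizer with positive definite reduced Hessian. Now (13) gives the convergence of the whole sequence and the stated rate.

Suppose instead that Step 1 is executed infinitely many times and that (ii) fails at a limit point $x_*$. Returned points near $x_*$ lie in $K$ and are evaluated, so Theorem 2.3 covers $x_*$. Consider a returned point that is late enough and close enough to $x_*$. By Theorem 2.3 and (13), all the tests of Steps 2 and 3 succeed from then on. So Step 1 is never executed again, a contradiction. □

### 3.1 Implementation features

Algorithm 2.1 is kernel interpolation. With the realized functionals regarded as fixed, define

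$$r_j=\mathbb E\big[\ell_j(\varphi-\varphi_0)\,(\varphi-\varphi_0)\big],\qquad \Gamma_{ij}=\ell_i(r_j).$$

Then $\varphi_k=\varphi_0+\sum_{j\le k}c_jr_j$, where $c$ solves $\Gamma c=(y_j-\ell_j(\varphi_0))_{j\le k}$. Only the known functions $r_j$ and $\varphi_0$ are differentiated.

In Theorem 2.4(a), one may replace $\hat\iota$ by the index of a single random draw from the conditional law of $R(\hat x)$. This at most doubles the error probability.

The procedure need not know a smooth mean.

**Corollary 3.1.** *Let $(f_0,h_0)$ be any $C^\infty$ problem on $\bar D$, let $\xi$ be a vector of $m+1$ independent copies of (3), and let $\varepsilon>0$. Theorems 2.3 and 3.1 hold for the problem $(f_0,h_0)+\varepsilon\xi$ when Algorithm 2.1 is run with $\varphi_0=0$ and the Cameron–Martin norm of $\xi$. This rule does not depend on $f_0$, $h_0$ or $\varepsilon$.*

*Proof.* The theorems hold for $\varepsilon\xi$, and rescaling the norm does not change the least-norm interpolant. Since $(f_0,h_0)\in\mathcal H$, the Cameron–Martin theorem [5] shows that the laws of $\varepsilon\xi$ and $(f_0,h_0)+\varepsilon\xi$ have the same null sets. □

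## 4 Examples

**Example 4.1 (a random initial point is not enough).** Let $f(z)=(z_1^2-z_2^2)/2$ and $\tilde f(z)=f(z)+\chi(z)z_2^2$, where $\chi$ is a smooth cutoff function equal to $1$ near the origin. Apply the iteration

$$z^+=z-\operatorname{diag}(2,-1)^{-1}\nabla f(z)$$

to $f$, and the same iteration to $\tilde f$. From every point outside the support of $\chi$, both runs reach the axis $z_2=0$ in one step and converge to the origin. Their function values and gradients are identical. Yet the origin is a saddle point of $f$ and a strict minimizer of $\tilde f$. No test based on these data can be right for both problems.

**Example 4.2 (the law cannot be arbitrary).** Let $\theta$ be uniform on $(0,1)$ and let $s$ be an independent random sign. Take a smooth scalar function with $F(x)=s(x-\theta)$ on $[0,1]$ and $F(2)=\theta$. A solver that evaluates $F(2)$ and then $F(\theta)$ finds the root exactly. Its history is independent of $F'(\theta)=s$.

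**Example 4.3 (the whole KKT matrix need not be determined).** Let $f$ be given by (3), and let $h(z)=z_1-b$, with $b$ an independent standard normal variable. The first evaluation reveals $b$. Suppose that the solver then makes first-order evaluations at feasible points only, and converges to a KKT point $z_*$. Let $\chi$ be smooth, equal to $1$ near $z_*$ and to $0$ near the first point. The perturbation $\chi(z)(z_1-b)^2$ of the objective belongs to $\mathcal H_\infty$. So $W_{11}$ remains uncertain, and "nilpotent" cannot be replaced by "zero" in Theorem 2.1.

**Example 4.4 (the logarithmic rate is optimal).** Let $n=1$, $m=0$, $D=(-3,3)$, $K=[-2,2]$ and $f(z)=az+bz^2/2$. Let $a,b,g_0,g_1,\dots$ be independent standard normal variables. We take $\varphi=(a,b,(2^{-j}g_j)_j)$ in $X=\mathbb R^2\times c_0$, where $c_0$ is the space of null sequences. Assumption B holds.

Starting from $z_0=0$, the solver uses inexact derivatives:

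$$z_{j+1}=z_j-(a+bz_j+2^{-j}g_j),\qquad 0\le j<k .$$

If $z_k\in K$, it evaluates $f'(z_k)$ exactly and returns $z_k$. Otherwise it does the same at $0$.

Condition on $(a,b)$, with $|a|\le1$ and $|b-1|\le1/4$. The errors $e_j=z_j+a/b$ satisfy $e_{j+1}=(1-b)e_j-2^{-j}g_j$. By induction, their $L^2$ norms are at most $4\cdot2^{-j}$.

When $z_k\in K$, the data do not change if we add $z-z_k$ to $f'(z)$ and subtract $z_j-z_k$ from the $j$-th evaluation error for each $j<k$. This perturbation $\psi$ changes $f''$ by $1$, so $\operatorname{Var}(f''\mid Y)\ge\|\psi\|_{\mathcal H}^{-2}$. Moreover,

$$\|\psi\|_{\mathcal H}^2=1+z_k^2+\sum_{j<k}4^j(z_j-z_k)^2,$$

and the expectation of the right side is $O(k)$. Unconditionally, we also have $\mathbb E\bar W^2\le\mathbb Eb^2=1$.

By Markov's inequality there are constants $c,C>0$, independent of $k$, such that with probability at least $c$ for all large $k$,

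$$z_k\in K,\qquad \iota=0,\qquad |f'(z_k)|\le C2^{-k},\qquad |\bar W|\le C,\qquad \operatorname{Var}(f''\mid Y)\ge c/k .$$

With $\delta=C2^{-k}$, this matches Theorem 2.4(b) up to a constant factor.

## 5 Final remarks

A nonlinear-system solver ignores the minimization structure of a KKT system, but on Gaussian problems its evaluations record that structure. Under Assumption A, approaching a KKT point with first-order evaluations almost surely reveals whether it is a minimizer. At a minimizer, it also supplies a matrix that is good enough for three-step superlinear acceleration. When inequality constraints are present, Theorem 2.3 can be applied to each set of fewer than $n$ active constraints whose KKT system satisfies Assumption A.

The results concern information rather than arithmetic cost. They apply to the matrices of Algorithm 2.1, not to the matrices that a particular quasi-Newton solver maintains. Algorithm 2.1 keeps all the data, and its linear systems become ill-conditioned as the points cluster. The constants in Theorem 2.4 may grow quickly with the dimension, and we have made no numerical experiments.

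We do not know whether the exponent $1/2$ in Theorem 2.4(a) is optimal. Nor do we know whether a stable procedure with bounded memory can identify the inertia for every solver.
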